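# Sharp Optimality Gaps for the Computation–Transmission Tradeoff with Poisson Arrivals and Exponential Transmission

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Ozel and Subramaniam evaluated the average age of information (AoI) and the average peak AoI of four packet management schemes for a tandem with Poisson arrivals, a bufferless computation server and an exponential transmitter. They then tuned one preprocessing level, common to all jobs. We compare these designs with the optimum over all causal policies, which may choose the level job by job and use full feedback. The worst-case ratios of the four tuned schemes are exactly 4, 4, 3 and 3, for each of the two metrics separately. Here computation times are new better than used in expectation for the three schemes that block at the computation server, and have decreasing failure rate (DFR) for the scheme that preempts there. For arbitrary computation time distributions all four ratios are unbounded, but a restart rule restores the factor 3. For DFR computation times and average AoI, the best fixed-level policy has worst-case ratio exactly 2. In the same setting, randomizing between at most two levels, without feedback, achieves the factor 27/16.

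## I. Introduction

A device that compresses or filters its measurements before sending them spends computation time to save transmission time. When the receiver needs fresh data, the device must decide how much work each measurement gets and which packets to abandon. This paper asks how much is lost by making these decisions in a simple way. Freshness is measured by the average AoI [3] and the average peak AoI [4].

Our starting point is the work of Zou, Ozel and Subramaniam [1], [2]. In their model a computation queue feeds a transmission queue, and the mean transmission time is a decreasing function of the mean computation time. Reference [1] derives expressions for both metrics under four schemes and minimizes them numerically over the mean computation time. It does not bound what other policies could achieve.

Optimality results are known when the service distributions are fixed. Bedewy, Sun and Shroff [5] prove that preemptive last-generated first-served scheduling is optimal in networks of exponential servers, and bound the gap of its non-preemptive version for new-better-than-used service. Yates [6] gives the average AoI of a line of preemptive exponential servers. Zhu and Gong [7] optimize peak AoI in a transmission–computation system. For one server with general service, Akar et al. [8] tune preemption rules, and Li, İnce and Uysal [9] give optimality equations over all causal rules.

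Choices between service modes have been treated as Markov decision problems in [10], [11], and through age thresholds in [12]. Probabilistic preprocessing was proposed in [13] for a related model. To our knowledge, none of these works bounds the loss of a simple design in the tandem of [1] against policies that adapt both the queue management and the amount of preprocessing.

Our contributions, all for Poisson arrivals, a bufferless computation server and exponential transmission times, are the following.

- We prove lower bounds on average AoI and average peak AoI that hold for every causal policy (Theorems 1 and 2).

- We bound the ratio between each fixed-level scheme, with its level tuned for the metric in question, and the optimum (Theorem 3). The bounds are listed in Table I and are the same for both metrics. The six constants in its first two rows are sharp.

- For arbitrary computation time distributions, even the best of the four schemes of [1] has an unbounded ratio. An efficient restart rule, defined in Section II, followed by preemptive transmission has ratio at most 3.

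- For DFR computation times and average AoI, the worst-case ratio of the best fixed-level policy is exactly 2. Drawing each job's level at random from at most two values gives ratio at most 27/16 (Theorem 4).

**Table I.** Ratio to the optimum over all causal policies. Daggers mark the schemes of [1]. NBUE means new better than used in expectation.

| Computation queue | Computation times | GI/M/1/1 | GI/M/1/2\* | GI/M/1 with preemption |
|---|---|---|---|---|
| M/GI/1/1 | NBUE | 4† | 4† | 3† |
| M/GI/1 with preemption | DFR | 3 | 3† | 2 |
| Efficient restart rule | arbitrary | 4 | 4 | 3 |

A gamma distribution with shape $k$ is NBUE for $k\ge1$ and DFR for $k\le1$. Thus every distribution in the numerical study of [1] falls under one of the first two rows.

## II. The Tandem Queue Model with Adjustable Levels

### A. Levels and Policies

Jobs arrive as a Poisson process of rate $\lambda$ and are stamped with their arrival times. There is a Borel set of real numbers called *levels*. A job processed at level $a$ needs a computation time distributed as $P_a>0$, with $\mathbb E[P_a]<\infty$. The resulting packet needs an exponential transmission time $S_a$ with mean $g_a=1/\mu_a\in(0,\infty)$. These distributions depend measurably on $a$. Given the level, the two times are independent of each other, of the arrivals and of the past. The model of [1] has $a=\mathbb E[P_a]$ and $g_a=g(a)$ with $g$ decreasing. We need no monotonicity.

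At each arrival, a *policy* either discards the job or admits it at a level of its choice. As in [1], the computation server has no buffer, so an admission discards any job in progress. The transmitter serves at most one packet at a time. It may store any number of packets, and it may interrupt, resume, discard or idle.

Decisions may use independent randomization and the whole observed past, including deliveries. Service times are not known in advance. A policy is *static* if it uses one level for all jobs.

The system starts empty. Let $u(t)$ be the largest stamp delivered by time $t$, or $0$ if there is none, and let $\Delta(t)=t-u(t)$. Let $d_1<d_2<\cdots$ be the times of the deliveries that increase $u$. Their stamps are $t_1<t_2<\cdots$, and $t_0=0$. The average AoI and average peak AoI are

$$
A=\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\Delta(t)\,dt,\qquad
B=\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{k=1}^n(d_k-t_{k-1}).
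$$

The sum is infinite if fewer than $n$ such deliveries occur. We write $A^*$ and $B^*$ for the infima over all policies. The schemes of Sections IV and V are regenerative, so for them these are ordinary limits and equal the usual stationary averages.

We write $M_P(s)=\mathbb E[e^{-sP}]$. The variable $P'_a$ is $P_a$ conditioned on ending before the next arrival. Following [14], $P$ is NBUE if

$$\mathbb E[(P-s)^+]\le\mathbb E[P]\Pr[P>s]\quad\text{for all }s\ge0,$$

or equivalently $\mathbb E[\min(P,s)]\ge\mathbb E[P]\Pr[P\le s]$. It is DFR if $\Pr[P>s+y\mid P>s]$ is nondecreasing in $s$ for each $y\ge 0$.

### B. Restart Rules for the Computation Queue

Admit a level-$a$ job at time $0$, and let $e_1<e_2<\cdots$ be the later arrival times. A *restart rule* is a possibly randomized stopping time $C\in\{e_1,e_2,\dots\}$, with finite mean, at which the next job is admitted. Blocking (M/GI/1/1) takes the first arrival after $P_a$. Preemption takes $C=e_1$. Define

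$$
L_a=\inf_C\frac{\mathbb E[C]}{\Pr[P_a<C]}.\tag{1}
$$

Then $1/\lambda\le L_a\le\mathbb E[P_a]+1/\lambda$. We call a rule *efficient* if it attains the infimum. The quantity $L_a$ is the optimal restart cost of Luby, Sinclair and Zuckerman [15], with restarts confined to arrival times.

**Lemma 1.** *An efficient rule exists, and it admits every job that finds the server idle. If $P_a$ is NBUE, blocking is efficient and $L_a=\mathbb E[P_a]+1/\lambda$. If $P_a$ is DFR, preemption is efficient and $L_a=1/(\lambda M_{P_a}(\lambda))$.*

**Proof:** We drop the index $a$. Consider stopping the sequence $L\mathbf 1\{P<e_n\}-e_n$. By (1), the supremum of the expected payoff is $0$. An optimal stopping rule exists whenever the payoffs are bounded above and tend to $-\infty$, the payoff for never stopping [16, Ch. 3]. Such a rule has $\mathbb E[C]=L\Pr[P<C]$, so it is efficient. Waiting beyond the first arrival after $P$ would increase $\mathbb E[C]$ without changing $\Pr[P<C]$.

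Let $P$ be NBUE and let $C$ be any rule. Let $\kappa\le\infty$ be the time at which the rule would stop if the job never finished. Then $\kappa$ is independent of $P$, and $\{P<C\}=\{P<\kappa\}$. On this event the rule must still wait for an arrival after time $P$. Hence

$$\mathbb E[C]\ge\mathbb E[\min(P,\kappa)]+\frac{\Pr[P<C]}{\lambda}\ge\Big(\mathbb E[P]+\frac1\lambda\Big)\Pr[P<C].$$

Let $P$ be DFR and write $C=e_N$. A job in service at the start of an inter-arrival interval finishes in it with conditional probability at most $M_P(\lambda)$. By Wald's identity, $\Pr[P<C]\le M_P(\lambda)\mathbb E[N]=\lambda M_P(\lambda)\mathbb E[C]$. Blocking and preemption attain the respective bounds. ∎

## III. Lower Bounds for All Causal Policies

We first bound the work each server can finish by a stopping time. Job $j$ has level $a(j)$ and computation time $P^{(j)}$.

**Lemma 2.** *Under any policy, let $\tau\le\sigma$ be stopping times with $\mathbb E[\sigma]<\infty$. Let $\mathbb E_\tau$ denote expectation given the history at $\tau$.*

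*(a) Summing over jobs admitted after $\tau$ and computed by $\sigma$, we have $\mathbb E_\tau\sum_jL_{a(j)}\le\mathbb E_\tau[\sigma-\tau]$.*

*(b) Summing over packets delivered in $(\tau,\sigma]$, we have $\mathbb E_\tau\sum_jg_{a(j)}\le\mathbb E_\tau[\sigma-\tau]$.*

*(c) Suppose every $P_a$ is DFR. Let $\psi_a\ge0$ be nonincreasing functions with $\mathbb E[\psi_a(P'_a)]\le L_a$. Summing over jobs computed by $\sigma$, we have $\mathbb E\sum_j\psi_{a(j)}(P^{(j)})\le\mathbb E[\sigma]$.*

**Proof:** (a) Let $\tau^+$ and $\sigma^+$ be the first arrivals strictly after $\tau$ and $\sigma$. For a job $j$ admitted in $(\tau,\sigma]$, let $C_j$ be the time from its admission to the earlier of the next admission and $\sigma^+$.

Given the history at its admission, $C_j$ is a restart rule. Indeed, the transmission requirements are independent of $P^{(j)}$ and of the arrivals, so they act only as randomization. By (1), the conditional mean of $C_j$ is at least that of $L_{a(j)}\mathbf 1\{P^{(j)}<C_j\}$. Now sum over $j$, and use $\sum_jC_j\le\sigma^+-\tau^+$ and $\mathbb E_\tau[\sigma^+-\tau^+]=\mathbb E_\tau[\sigma-\tau]$.

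(b) While a level-$a$ packet is being served, the sum jumps by $g_a$ at rate $1/g_a$. Its compensator is therefore the busy time of the transmitter.

(c) Consider the job in service just after an arrival, if any, and let $a$ be its level. Its remaining time is stochastically at least $P_a$, and its total time is at least its remaining time. The function $y\mapsto\psi_a(y)e^{-\lambda y}$ is nonincreasing. So the expected contribution before the next arrival is at most

$$\mathbb E[\psi_a(P_a)e^{-\lambda P_a}]\le M_{P_a}(\lambda)L_a=1/\lambda .$$

The expected number of arrivals by time $\sigma$ is $\lambda\mathbb E[\sigma]$. ∎

### A. Average AoI

Let $\sigma_t$ be the first delivery time of a packet with stamp larger than $t$. For $s>t$, we have $\sigma_t>s$ exactly when $u(s)\le t$. Therefore

$$
\Delta(s)=\int_0^s\mathbf 1\{\sigma_t>s\}\,dt,\qquad
\int_0^T\Delta(s)\,ds=\int_0^T\big(\min(\sigma_t,T)-t\big)\,dt.\tag{2}
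$$

We bound $\sigma_t-t$ with a potential function.

**Theorem 1.** *Let $\eta\in[0,1]$ and $v>0$ satisfy*

$$
\eta L_a+(1-\eta)g_a+\frac{\eta^2L_ag_a}{v}\ge v\quad\text{for every level }a.\tag{3}
$$

*Then $A^*\ge v+(1-\eta)/\lambda$. In particular, $A^*\ge1/\lambda$, and for every $\eta\in[0,1]$,*

$$
A^*\ge\inf_a\{\eta L_a+(1-\eta)g_a\}.\tag{4}
$$

*Every static policy at level $a$ has $A\ge L_a+g_a$.*

**Proof:** Put $v_0=v+(1-\eta)/\lambda$ and $V_a=\min\{v,\ vg_a/(v+\eta g_a)\}$. For $0<\phi\le v$ we claim

$$
(\phi-V_a)^+\le\frac{\eta\phi}{v}L_a,\qquad\text{and}\qquad
\phi\le\Big(1-\frac{\eta\phi}{v}\Big)g_a\ \text{ if }V_a\ge\phi.\tag{5}
$$

The second inequality rearranges $\phi\le vg_a/(v+\eta g_a)$. For the first, we may assume $V_a<\phi$. Then

$$
1-\frac{V_a}{\phi}\le1-\frac{V_a}{v}=\frac{v-(1-\eta)g_a}{v+\eta g_a}\le\frac{\eta L_a}{v},
$$

where the last step is (3).

Fix $t<T$, and call a job *fresh* if it arrives after $t$. Define a nonincreasing process $\Phi$ on $[t,\infty)$ as follows. Until the first fresh job is computed, $\Phi=v_0$. After that, $\Phi$ is the least $V_a$ among the fresh jobs computed so far. From time $\sigma_t$ on, $\Phi=0$.

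Split $[t,\min(\sigma_t,T)]$ into phases at the completion times of fresh jobs. In the first phase, $\Phi$ falls only when a fresh job is computed. By (5) with $\phi=v$, the fall is

$$v_0-V_a\le\eta L_a+(1-\eta)/\lambda\le L_a.$$

By Lemma 2(a), the expected fall is at most the expected length of the phase.

A later phase starts with an empty computation server and a known value $\Phi=\phi\le v$. Every fresh packet present has $V_a\ge\phi$. By (5), a computation lowers $\Phi$ by at most $(\eta\phi/v)L_a$, and a delivery lowers it by at most $(1-\eta\phi/v)g_a$. The two coefficients add to one. By Lemma 2(a) and (b), the conditional expected fall is again at most the conditional expected length.

The total fall is $v_0$ when $\sigma_t\le T$. Summing over phases gives

$$\mathbb E[\min(\sigma_t,T)-t]\ge v_0\Pr[\sigma_t\le T].$$

Let $J(T)=\mathbb E\int_0^T\Delta(s)\,ds$. Integrating over $t$ and using (2), we get $J(T)\ge v_0(T-J'(T))$ for almost every $T$. Thus $(e^{T/v_0}J(T))'\ge Te^{T/v_0}$, which yields $J(T)\ge v_0T-v_0^2$. Hence $A\ge v_0$.

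Dropping the product term in (3) gives (4), and $\eta=1$ gives $A^*\ge1/\lambda$. For a static policy, repeat the argument with $\Phi=L_a+g_a$ in the first phase and $\Phi=g_a$ afterwards, until $\sigma_t$. ∎

### B. Average Peak AoI

A policy can lower its peaks by discarding packets whose service turns out to be long. The next bound accounts for this selection.

**Theorem 2.** *Let $c_2\in\{1,2\}$ and $m_a=\min(L_a,g_a)$. For arbitrary computation times,*

$$
(2+c_2)B^*\ge\inf_a\{2L_a+c_2g_a+m_a\}.\tag{6}
$$

*If every $P_a$ is DFR, then also*

$$
(1+c_2)B^*\ge\inf_a\{L_a+\mathbb E[P'_a]+c_2g_a+m_a\}.\tag{7}
$$

**Proof:** Let $c_1=2$ for (6) and $c_1=1$ for (7). Put $c=c_1+c_2$, and let $D$ be the corresponding infimum. We may assume $\mathbb E[d_n]<\infty$ for all $n$. Note that

$$
\sum_{k\le n}(d_k-t_{k-1})=d_n+\sum_{k<n}(d_k-t_k).\tag{8}
$$

Lemma 2(a) gives $\mathbb E[d_n]\ge n/\lambda$, so $B^*\ge1/\lambda$. We may therefore assume $D>c/\lambda$.

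Define $\psi_a(y)=\mathbb E[(D-c_2g_a-c(y+S_a))^+]$. We claim that, summing over jobs computed by time $d_n$,

$$
\mathbb E\sum_j\psi_{a(j)}(P^{(j)})\le c_1\mathbb E[d_n].\tag{9}
$$

For (6), put $z=2L_a+m_a$, so that $z\ge D-c_2g_a$. Since $1-e^{-x}\ge x/(1+x)$,

$$
\psi_a(y)\le z-cg_a\big(1-e^{-z/(cg_a)}\big)\le\frac{z^2}{z+cg_a}\le2L_a .
$$

The last step holds because $z(z-2L_a)\le3L_ag_a\le2cL_ag_a$. Lemma 2(a) now gives (9).

For (7), put $z=L_a+\mathbb E[P'_a]+m_a$. Then $z+c_2g_a\ge D>(1+c_2)/\lambda$ and $z\ge1/\lambda$. For either value of $c_2$, these imply $z+g_a\ge2/\lambda$. Lemma 5 in the Appendix gives

$$\mathbb E[\psi_a(P'_a)]\le\mathbb E[(z-2(P'_a+S_a))^+]\le L_a ,$$

and Lemma 2(c) gives (9).

Suppose the packet delivered at $d_k$ has level $a$ and service times $P$ and $S$. Then $d_k-t_k\ge P+S$, so

$$D\le c_2g_a+c(d_k-t_k)+(D-c_2g_a-c(P+S))^+ .$$

Sum this over $k<n$, and extend the sum of the last terms to all jobs computed by $d_n$. Whether a job is computed by $d_n$ is decided before its transmission begins. The extended sum therefore has the same mean as the sum in (9). Using Lemma 2(b) for the first terms,

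$$(n-1)D\le c_2\mathbb E[d_n]+c\sum_{k<n}\mathbb E[d_k-t_k]+c_1\mathbb E[d_n].$$

By (8), $D\le cB$. ∎

## IV. A Restart Rule Followed by an Exponential Transmitter

Fix a level, drop its index, and apply an efficient rule independently to every admitted job. Let $X_n=Y_n+Q_n$ be the time between the $(n-1)$th and $n$th completed computations. Here $Q_n$ is the computation time of the $n$th completed job.

The restart cycles are i.i.d., so the pairs $(Y_n,Q_n)$ are i.i.d. and $Y_n$ is independent of $Q_n$. Wald's identity gives $\mathbb E[X]=L$. Put

$$p=\mathbb E[Q],\qquad M=M_X(\mu),\qquad m=\min(L,g),\qquad A_0=p+\frac{\mathbb E[X^2]}{2L}.$$

Let $Z_k$ be a sum of $k$ independent exponential variables of mean $g$, independent of everything else.

**Lemma 3.** *We have $LM\le g(1-M)$ and $A_0\le2L$. Under preemption, $A_0=L$. For $k=1,2$,*

$$
L\le\mathbb E[X\mid X>Z_k]\le L+km,\qquad p\le\mathbb E[Q\mid X>Z_k]\le p+km.\tag{10}
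$$

**Proof:** Lemma 2(a), with $\tau=0$ and $\sigma=\min(X_1,s)$, gives $L\Pr[X\le s]\le\mathbb E[\min(X,s)]$. So $X$ is NBUE, whatever the distribution of $P$.

Averaging the NBUE inequality over $s=Z_k$ gives

$$\mathbb E[(X-Z_k)^+]\le L\Pr[X>Z_k].\tag{11}$$

For $k=1$ this reads $L-g(1-M)\le L(1-M)$, which is the first claim. Integrating the NBUE inequality against $s^{k-1}$ gives $\mathbb E[X^{k+1}]\le(k+1)L\,\mathbb E[X^k]$. Since $p\le L$, we obtain $A_0\le2L$.

Under preemption, $M_X(s)=\lambda M_P(\lambda+s)/(s+\lambda M_P(\lambda+s))$; see [1] or (17) below. Expanding at $s=0$ gives $\mathbb E[X^2]=2L(L-p)$. Thus $A_0=L$, the known average AoI of the preemptive M/GI/1 queue [17].

The event $\{X>Z_k\}$ is increasing in each of the independent variables $Y$ and $Q$. Conditioning on it therefore cannot lower either mean, which gives the lower bounds in (10).

Given this event, $Z_k$ has density proportional to $s^{k-1}e^{-\mu s}\Pr[X>s]$. Removing either nonincreasing factor can only raise the mean, so

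$$\mathbb E[Z_k\mid X>Z_k]\le\min\Big\{kg,\ \frac{k\,\mathbb E[X^{k+1}]}{(k+1)\mathbb E[X^k]}\Big\}\le km .$$

Adding (11) gives the upper bound for $X$. Subtracting $\mathbb E[Y\mid X>Z_k]\ge L-p$ gives the one for $Q$. ∎

The stamps of packets $n-1$ and $n$ differ by $G_n=Q_{n-1}+Y_n$. This variable has the law of $X$ and is independent of $Q_n$. Let $R_n$ be the time from the arrival of packet $n$ at the transmitter until it or a later packet is delivered. The equivalent queue of [1], or identity (2), gives

$$
A=\frac{\mathbb E[G_n^2]/2+\mathbb E[G_n(Q_n+R_n)]}{L}=A_0+\frac{\mathbb E[G_nR_n]}{L}.\tag{12}
$$

We derive the expressions we need directly. The computation time of a packet and the transmitter state it finds are dependent, whereas the calculations in [1] use the unconditional mean computation time after conditioning on that state.

### A. Transmission by GI/M/1/1

Given the history of the first queue, packet $n$ finds the transmitter busy with probability $e^{-\mu X_n}$. By Wald's identity, the mean time from any packet arrival to the next accepted one is $L/(1-M)$, as in [1, Lemma 1]. A peak consists of the computation time of an accepted packet, the time to the next accepted packet, and that packet's transmission. Hence

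$$
A=A_0+g+\frac{\mathbb E[(p+Y)e^{-\mu X}]}{1-M},\qquad
B=\mathbb E[Q\mid X>Z_1]+\frac{L}{1-M}+g.\tag{13}
$$

The variables $Y$ and $e^{-\mu X}$ are negatively correlated, so the numerator in $A$ is at most $LM$. Lemma 3 gives $A\le A_0+2g$ and $B\le p+L+2g+m$.

### B. Transmission by GI/M/1/2\*

Here one waiting place holds the newest packet. The time $R_n$ consists of one transmission and at most one residual transmission. So (12) gives $A\le A_0+2g$.

Let $p_B$ be the probability that a packet finds the transmitter busy. After its arrival the queue holds two packets if it was busy and one otherwise. The balance equation is

$$p_B\Pr[X>Z_2]=(1-p_B)M .$$

Consequently, the mean computation time of a packet that finds the transmitter idle is

$$\tilde p=(1-M)\,\mathbb E[Q\mid X>Z_1]+M\,\mathbb E[Q\mid X>Z_2]\in[p,\ p+2m].$$

A packet that finds the transmitter busy is delivered with probability $1-M$, independently of its computation time. All other packets are delivered. The delivered fraction is thus $q=(1-M)+(1-p_B)M$, and the mean computation time of a delivered packet is $[(1-M)p+(1-p_B)M\tilde p]/q$. Its mean wait in the buffer is

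$$\frac{p_B\,\mathbb E[Z_1\mathbf 1\{X>Z_1\}]}{q}=\frac{p_B\,g\Pr[X>Z_2]}{q}=\frac{g(1-p_B)M}{q}.$$

By (8), we add its mean transmission time $g$ and the mean inter-delivery time $L/q$ to obtain

$$
B=2g+\frac{L-g(1-M)+(1-M)p+(1-p_B)M\tilde p}{(1-M)+(1-p_B)M}.\tag{14}
$$

Since $L-g(1-M)\le L(1-M)$, the fraction is at most $\max(L+p,\tilde p)$. As $m\le L$, we again have $B\le p+L+2g+m$.

### C. Transmission by GI/M/1 with Preemption

Now $R_n$ is exponential with mean $g$ and independent of the first queue. Packet $n$ is delivered exactly when its transmission time is less than $X_{n+1}$. The next peak is then $Q_n+X_{n+1}+R_{n+1}$. Hence

$$
A=A_0+g,\qquad B=p+\mathbb E[X\mid X>Z_1]+g\le p+L+g+m .
$$

### D. Bounds Common to the Three Transmitters

Set $c_2=1$ for the preemptive transmitter and $c_2=2$ for the other two. The expressions above, together with $g(1-M)=\mathbb E[\min(X,Z_1)]\le L$, give

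$$
A_0\le A\le A_0+c_2g,\qquad \max(p+L,\ c_2g)\le B\le p+L+c_2g+m.\tag{15}
$$

We also have

$$A\ge c_2g-3L.\tag{16}$$

This is clear for $c_2=1$. For $c_2=2$, packet $n$ finds the transmitter busy with conditional probability at least $e^{-\mu X_n}\ge1-X_n/g$. So (12) gives $A\ge2g-\mathbb E[G_nX_n]/L$, and $\mathbb E[G_nX_n]\le pL+\mathbb E[X^2]\le3L^2$.

The identities of this section and the lower bounds in (15) do not use efficiency. They hold for blocking and for preemption under any distribution, with $L$ replaced by $\mathbb E[X]$.

## V. Random Levels with Preemption in Both Queues

Take finitely many levels. In the *randomized scheme*, each arrival independently receives level $b$ with probability $w_b$, and both servers always preempt. No feedback is needed. Define

$$\theta_b(s)=\lambda w_bM_{P_b}(\lambda+s),\qquad\theta(s)=\sum_b\theta_b(s),\qquad\bar L=\frac1{\theta(0)},\qquad\pi_b=\bar L\,\theta_b(0).$$

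Start with an empty computation server, and let $X$ be the time to the first completed computation. An attempt cut short by an arrival has transform $(\lambda-\theta(s))/(\lambda+s)$. Summing over the number of such attempts,

$$
\mathbb E[e^{-sX}\mathbf 1\{\text{level }b\}]=\frac{\lambda}{\lambda+s}\sum_{k\ge0}\Big(\frac{\lambda-\theta(s)}{\lambda+s}\Big)^k\frac{\theta_b(s)}{\lambda}=\frac{\theta_b(s)}{s+\theta(s)}.\tag{17}
$$

So the completed job has level $b$ with probability $\pi_b$. Also $\mathbb E[X]=\bar L$ and $\mathbb E[X^2]=2\bar L(\bar L-\sum_b\pi_b\mathbb E[P'_b])\le2\bar L^2$.

### A. Average AoI

**Lemma 4.** *The randomized scheme has $A=\bar L+\sum_b\pi_br_b$, where $(r_a)$ is the unique solution of*

$$
\mu_ar_a+\sum_b\theta_b(\mu_a)(r_a-r_b)=1\quad\text{for all }a.\tag{18}
$$

*Any vector that satisfies (18) with $\ge$ in place of $=$ is an upper bound for $(r_a)$. In particular, $r_a\le\max_bg_b$.*

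**Proof:** Let $r_a$ be the mean time from the arrival of a level-$a$ packet at the transmitter to the next delivery. It is finite, since the transmitter stays busy until then. The packet is either delivered or replaced after a time distributed as $X$. By (17),

$$r_a=\frac{1+\sum_b\theta_b(\mu_a)r_b}{\mu_a+\theta(\mu_a)},$$

which is (18).

Jobs arriving after time $t$ are never delayed by older ones. So $\sigma_t-t$ has the same law for all $t$, with mean $\bar L+\sum_b\pi_br_b$. Identity (2) gives the formula for $A$.

If $\hat r$ satisfies the inequalities, subtract (18) at an index $a$ that minimizes $\hat r_a-r_a$. This gives $\mu_a(\hat r_a-r_a)\ge0$, which proves the comparison and uniqueness. ∎

### B. Average Peak AoI

The same argument, applied at the stopping time $d_k$, gives $\mathbb E[d_{k+1}-d_k]\le A$. A delivered level-$b$ packet has mean computation time $\mathbb E[P'_b]$. As in Lemma 3, its mean transmission time is $\mathbb E[S_b\mid S_b<X]\le\mathbb E[X^2]/(2\bar L)\le\bar L$. By (8),

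$$
B\le A+\max_b\mathbb E[P'_b]+\bar L.\tag{19}
$$

## VI. Optimality Gaps

### A. Schemes with One Level

**Theorem 3.** *Let the computation queue be one of the following:*

1. *blocking, with every $P_a$ NBUE, and $c_1=2$;*
2. *preemption, with every $P_a$ DFR, and $c_1=1$;*
3. *any efficient restart rule, with arbitrary $P_a$, and $c_1=2$.*

*Let $c_2=2$ if the transmitter is GI/M/1/1 or GI/M/1/2\*, and $c_2=1$ if it is preemptive. Write $A(a)$ and $B(a)$ for the metrics of this scheme at level $a$. Then*

$$
\inf_aA(a)\le(c_1+c_2)A^*,\qquad\inf_aB(a)\le(c_1+c_2)B^*.
$$

*In cases 1 and 2, neither constant can be lowered, even with two levels and exponential computation times. Without the distributional assumptions, the best of the six schemes in cases 1 and 2 has an unbounded ratio for both metrics.*

**Proof:** *Upper bounds.* By Lemma 1, the rule is efficient in each case. Lemma 3 and (15) give $A(a)\le c_1L_a+c_2g_a$. Apply (4) with $\eta=c_1/(c_1+c_2)$.

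For the peaks, use the upper bound in (15). When $c_1=2$, we have $p\le L_a$ and (6) applies. When $c_1=1$, we have $p=\mathbb E[P'_a]$ and (7) applies.

*Sharpness.* Take exponential computation times, which are both NBUE and DFR, with

$$\lambda=\epsilon^{-2},\qquad(\mathbb E[P_1],g_1)=(\epsilon,1/c_2),\qquad(\mathbb E[P_2],g_2)=(1/c_1,\epsilon),$$

and let $\epsilon\to0$.

At level 1, we have $L\to0$ and $c_2g=1$. At level 2 under blocking, $p\to1/2$, $L\to1/2$ and $A_0\to1$. At level 2 under preemption, $A_0=L\to1$. By (15) and (16), both metrics are at least $1-o(1)$ at both levels.

Now use the randomized scheme with $w_1=\sqrt\epsilon$. Here $\theta_b(s)=\lambda w_b/(1+(\lambda+s)\mathbb E[P_b])$. Thus $\theta_1(0)\sim\epsilon^{-1/2}$, $\bar L\to0$ and $\theta_2(\mu_1)\to c_1$. Since $r_1\le1$, (18) gives

$$r_2\le\epsilon(1+\theta_1(0))\to0,\qquad r_1=\frac{1+\theta_2(\mu_1)r_2}{c_2+\theta_2(\mu_1)}\to\frac1{c_1+c_2}.$$

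Also $\mathbb E[P'_b]\le1/\lambda\to0$. By Lemma 4 and (19), both $A^*$ and $B^*$ are at most $1/(c_1+c_2)+o(1)$.

*Unbounded ratio.* Take one level with $g=1$ and $\lambda=N\ge1$. Let $P$ equal $1$ or $N$ with probability $1/2$ each. Under blocking, both metrics are at least $\mathbb E[P]\ge N/2$. Under preemption, both are at least $1/(\lambda M_P(\lambda))\ge e^N/N$. Restarting at the first arrival after time $1$ shows that $L\le4$. By (15) for an efficient rule, $A^*$ and $B^*$ stay bounded as $N\to\infty$. ∎

### B. Schemes with Two Levels

The proof of Theorem 3 did not use the product term in (3). That term allows us to go below the factor 2.

**Theorem 4.** *Suppose every $P_a$ is DFR.*

*(a) The infimum of $A$ over all static policies is at most $2A^*$. The constant is sharp, even for exponential computation times and a linear function $g$.*

*(b) The infimum of $A$ over randomized schemes with at most two levels is at most $\frac{27}{16}A^*$.*

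**Proof:** (a) The bound is Theorem 3 with $c_1=c_2=1$. For sharpness, take exponential computation times with mean $a\in[\epsilon,1]$, and set $g(a)=1+\epsilon-a$ and $\lambda=\epsilon^{-2}$. By Theorem 1, every static policy has $A\ge1$. The two extreme levels form the example in the previous proof, so $A^*\le1/2+o(1)$.

(b) By a change of time unit, it suffices to show that $A^*<1$ implies $A\le27/16$ for some such scheme. Put $\ell=1/\lambda$, so that $\ell\le A^*<1$. A single level achieves $A=L_a+g_a$. We may therefore assume $L_a+g_a>27/16$ for every $a$.

*Step 1: choosing the levels.* For $\eta\in[2/5,3/5]$, define

$$v=1-(1-\eta)\ell,\qquad x_a=\frac{L_a}{v},\qquad h(x)=\frac{1-\eta x}{1-\eta+\eta^2x}.$$

If (3) held for this $\eta$ and $v$, Theorem 1 would give $A^*\ge1$. So some level violates it, which means $g_a<v\,h(x_a)$. Call such a level a *witness* for $\eta$. Since $g_a>0$ and $v\le1$, a witness satisfies

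$$0<x_a<1/\eta,\qquad x_a+h(x_a)>27/16 .$$

Let $x_0=9/16$. The identity

$$\eta x_0+\tfrac98(1-\eta)+\tfrac98\eta^2x_0-1=\tfrac18\big(1-\tfrac94\eta\big)^2$$

shows that $h(x_0)\le9/8$. Thus the convex function $x+h(x)$ is at most $27/16$ at $x_0$, and no witness has $x_a=x_0$.

For $\eta=2/5$, this function equals $5/3<27/16$ at $x=0$, so every witness has $x_a>x_0$. For $\eta=3/5$, it equals $5/3$ at $x=1/\eta$, so every witness has $x_a<x_0$.

Consider the set of $\eta$ having a witness below $x_0$ and the set having a witness above $x_0$. Both are nonempty and relatively open, and together they cover $[2/5,3/5]$. Hence they intersect. Fix an $\eta$ in both, with witnesses labelled 1 and 2 such that $x_1<x_0<x_2$.

*Step 2: choosing the probabilities.* Choose probabilities $\pi_1,\pi_2$ with $\pi_1x_1+\pi_2x_2=x_0$. Set $\bar L=vx_0$ and $w_b=\pi_bL_b/\bar L$. Then $w_1+w_2=1$. By Lemma 1, $\theta_b(0)=w_b/L_b=\pi_b/\bar L$, in agreement with the notation of Section V. Put

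$$\gamma_b=v\,h(x_b)>g_b,\qquad H=\Big(\sum_b\frac{\pi_b}{\bar L+\gamma_b}\Big)^{-1}.$$

On $[0,1/\eta]$, the function

$$\frac1{x_0+h(x)}=\frac{1-\eta+\eta^2x}{1+(1-\eta)x_0-\eta(1-\eta x_0)x}$$

is a positive increasing affine function divided by a positive decreasing one. It is therefore convex, and Jensen's inequality gives

$$H\le v\,(x_0+h(x_0))\le\tfrac{27}{16}v.\tag{20}$$

*Step 3: bounding the age.* Let $\rho_b=H\gamma_b/(\bar L+\gamma_b)$. Since $h$ decreases, $\rho_1>\rho_2$. Direct substitution gives

$$
\sum_b\pi_b\rho_b=H-\bar L,\qquad\frac{\rho_a}{\gamma_a}+\sum_b\theta_b(0)(\rho_a-\rho_b)=1\quad(a=1,2).\tag{21}
$$

Define

$$\delta=\ell\,\theta_2(0)(\rho_1-\rho_2)=\ell\Big(1-\frac{H}{\bar L+\gamma_1}\Big)\ge0 .$$

We have $\theta_b(s)=\theta_b(0)\mathbb E[e^{-sP'_b}]$, and $\mathbb E[P'_b]\le\ell$ by Lemma 5. Hence $\theta_b(0)(1-s\ell)\le\theta_b(s)\le\theta_b(0)$. Together with $\mu_b>1/\gamma_b$ and (21), this yields

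$$\mu_1(\rho_1+\delta)+\theta_2(\mu_1)(\rho_1-\rho_2)\ge\frac{\rho_1}{\gamma_1}+\theta_2(0)(\rho_1-\rho_2)=1,$$

$$\mu_2(\rho_2+\delta)-\theta_1(\mu_2)(\rho_1-\rho_2)\ge\frac{\rho_2}{\gamma_2}-\theta_1(0)(\rho_1-\rho_2)=1.$$

Lemma 4 gives $r_b\le\rho_b+\delta$, and so $A\le H+\delta$.

Since $h(x_1)\le1/(1-\eta)\le5/2$, we have $\bar L+\gamma_1\le49v/16$. Therefore $A\le H+\ell\,(1-16H/(49v))$. This bound increases with $H$, because $\ell\le\bar L<49v/16$. By (20) and $1-\eta\ge2/5$,

$$A\le\frac{27}{16}v+\frac{22}{49}\ell\le\frac{27}{16}-\Big(\frac{27}{40}-\frac{22}{49}\Big)\ell\le\frac{27}{16}.\qquad∎$$

## VII. Numerical Example

The gain from mixing levels is visible away from the limits used above. Take $\lambda=10$ and exponential computation times with $(\mathbb E[P_1],g_1)=(0.1,10)$ and $(\mathbb E[P_2],g_2)=(10,0.1)$. Then $L_1=0.2$ and $L_2=10.1$. By Theorem 1, every static policy, including the four schemes of [1], has $A\ge10.2$.

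For the randomized scheme with $w_1=0.15$, Lemma 4 gives $\bar L\approx1.199$, $\pi_1\approx0.899$, $r_1\approx5.619$ and $r_2\approx0.363$. Hence $A\approx6.29$. Condition (3) holds with $\eta=1/2$ and $v=5.14$, so $A^*\ge5.19$. Here randomization lowers the average AoI by at least 38% relative to any static policy, and it is within 22% of the optimum.

## VIII. Conclusions

We compared fixed-level designs with all causal policies in a tandem with Poisson arrivals, a bufferless computation server and exponential transmission. Under the NBUE or DFR assumption that suits each scheme, the four tuned schemes of [1] lose sharp factors of 4, 4, 3 and 3 in either metric. The level may differ between the two metrics. For DFR computation times and average AoI, fixing the level costs a factor of exactly 2 in the worst case, and two randomized levels reduce this to at most 27/16.

We do not claim that 27/16 is sharp. For arbitrary computation times, our results place the worst-case average AoI ratio of the best static policy between 2 and 3, and we have not determined its exact value.

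## Appendix: Estimates for DFR Computation Times

**Lemma 5.** *Fix a level with DFR computation time, and put $p=\mathbb E[P']$. Then*

$$p\le1/\lambda,\qquad p\le L/4,\qquad\mathbb E[P'^2]\le2p/\lambda .$$

*Moreover, let $z=L+p+\min(L,g)$. If $z+g\ge2/\lambda$, then $\mathbb E[(z-2(P'+S))^+]\le L$.*

**Proof:** With $e_0=0$, let

$$u_k=\Pr[e_k<P<e_{k+1}]=\frac{\mathbb E[(\lambda P)^ke^{-\lambda P}]}{k!}.$$

Then $L=1/(\lambda u_0)$, $p=u_1/(\lambda u_0)$ and $\mathbb E[P'^2]=2u_2/(\lambda^2u_0)$.

Let $I$ be an independent exponential variable of rate $\lambda$. We have $u_k=\mathbb E[f(e_k)]$, where $f(s)=\Pr[P>s]\Pr[P<s+I\mid P>s]$. By DFR, both factors are nonincreasing and the second is at most $u_0$. Hence $u_2\le u_1\le u_0(1-u_0)$. This gives $\mathbb E[P'^2]\le2p/\lambda$ and

$$p\le(1-u_0)/\lambda=Lu_0(1-u_0)\le L/4 .$$

For the last claim, let $W=P'+S$. Suppose first that $g\le L/2$. Then $z=L+p+g\ge3p+2g$, and

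$$\mathbb E[W^2]\le\frac{2p}{\lambda}+2g(p+g)\le pz+g(3p+2g)\le(p+g)z .$$

Since $(z-2W)^+\le(z-W)^2/z$,

$$\mathbb E[(z-2W)^+]\le z-2(p+g)+(p+g)=L .$$

Now suppose $g\ge L/2$, and scale so that $L=1$. Let $\xi$ be exponential with mean one, and put $F(g)=\mathbb E[(5/4+g-2g\xi)^+]$. For $g\in[1/2,1]$, the expectation in the claim is at most $F(g)$. For $g>1$, it is at most $F(1)$. The function $F$ is convex, with

$$F(1/2)=\tfrac34+e^{-7/4}<1,\qquad F(1)=\tfrac14+2e^{-9/8}<1 .$$

This proves the claim. ∎
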